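\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sampled Forcing over the Lipschitz Version Space: Sharp Fluctuation Bounds for Random Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sampled Forcing over the Lipschitz Version Space}
\institute{}
\maketitle

\begin{abstract}
Agreement-based selective classifiers predict only where all Lipschitz heads consistent with the labels agree, which confines them to small balls around the labeled points. We ask how closely \emph{uniformly random} consistent heads agree.

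For evenly spread pools in any dimension $d\ge2$ and any norm, anchored at one point or along the boundary, we prove that the covariance of a random head is within constant factors of the inverse graph Laplacian. For $d\ge3$, a single label therefore fixes the sampled margin at any pool point to the order of one nearest-neighbor spacing, however far away that point is. On the integer grid, this proves that the hammock model of Brascamp, Lieb and Lebowitz (1975) is localized in every dimension $d\ge3$, which to our knowledge was open.

We also give a weaker bound for all metric pools and all label patterns. As a consequence, sampled forcing has coverage tending to one on dense connected pools. On separated clusters it labels all $N$ points correctly from one label per cluster, at margins where exact forcing needs $N/\mathrm{polylog}\,N$ labels.
\end{abstract}

\section{Introduction}\label{sec:intro}

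A selective classifier can avoid errors by answering only where its version space is unanimous~\cite{elyaniv}. Khosravani~\cite{source} develops this principle on a fixed pool, for heads whose margins are Lipschitz in an embedding space. The resulting certificate is sound but conservative. That paper closes by asking for sampled forms of forcing with larger coverage, and for better links between agreement and correctness.

We study the most direct sampled rule. On a finite pool, the consistent margins form a convex polytope. We draw several heads uniformly from it and predict where they agree. The Lipschitz envelopes give the \emph{width} of this polytope in each coordinate, whereas the sampled rule depends on its \emph{variance}. The variance is harder to determine, because the uniform distribution has no energy term that favors smooth heads.

\paragraph{Agreement among random heads.}
Let $L$ be the Lipschitz constant and $h$ the spacing of a pool that evenly fills a $d$-dimensional cube. Suppose one point is labeled, or the boundary is labeled with a common margin. Our main result is that every linear statistic of a uniformly random consistent head $f$ satisfies
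\begin{equation}\label{eq:main}
c\,L^2h^2\,G(\alpha)\ \le\ \Var\langle\alpha,f\rangle\ \le\ C\,L^2h^2\,G(\alpha).
\end{equation}
Here $G$ is the quadratic form of the inverse Laplacian of the neighborhood graph, and the constants do not depend on the pool size. Hard Lipschitz constraints thus produce, up to constants, the covariance of the Gaussian field used in graph-based learning~\cite{zhu}. At distance $t$ from a single label, the envelope has width $2Lt$, while for $d\ge3$ the standard deviation is $\Theta(Lh)$.

\paragraph{The hammock model.}
On the grid $\{0,\dots,n\}^d$ with the $\ell_1$ norm, a random head is a uniformly random real function whose values at neighbors differ by at most one. This is the hammock model, whose fluctuations were raised as a problem by Brascamp, Lieb and Lebowitz~\cite{bll}. With zero boundary values, \eqref{eq:main} gives variance $\Theta(\log n)$ at the center for $d=2$ and $\Theta(1)$ for every $d\ge3$.

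\paragraph{Positioning with prior work.}
Mi{\l}o\'s and Peled~\cite{milos} proved the logarithmic lower bound for the hammock model on the two-dimensional torus. General upper bounds for random surfaces assume uniform convexity of the potential~\cite{bll}, an almost everywhere positive second derivative~\cite{magazinov}, polynomial growth~\cite{dario}, or quantitative monotonicity~\cite{sellke}. A potential taking only the values $0$ and $\infty$ satisfies none of these. Peled~\cite{peled} proved flatness of \emph{integer-valued} Lipschitz functions in sufficiently high dimension. We know of no earlier proof of the upper bound in~\eqref{eq:main} for any $d\ge2$, even for one coordinate on the grid.

Sampling a version space goes back to query by committee~\cite{seung}. Lipschitz learning~\cite{kyng} selects one extension instead of sampling. Jiang~\cite{jiang} determines minimax risks with abstention for binary classes, whereas our bounds depend on the geometry of the given pool.

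Several of our tools adapt known ideas. Theorem~\ref{thm:path} extends the comparison with a random walk of Benjamini, H\"aggstr\"om and Mossel~\cite{bhm} to real values and arbitrary labels. Lemma~\ref{lem:density} is a version, with a different proof, of the rarity of extremal edges due to Cohen-Alloro and Peled~\cite{cohen}. The vector field in Lemma~\ref{lem:field} is that of Helffer and Sj\"ostrand~\cite{helffer}, in a domain with walls. Lemma~\ref{lem:max} was suggested by event-chain dynamics~\cite{bernard}. The lower bound is an infinitesimal form of the deformation method of~\cite{richthammer,milos}.

\paragraph{Contributions.}
We prove a sub-Gaussian bound for arbitrary pools and labels (Section~\ref{sec:path}) and the two-sided comparison~\eqref{eq:main} (Section~\ref{sec:sharp}). The main new step is to replace the missing convexity of the potential by the boundary condition on the facets of the polytope. We then derive coverage and correctness guarantees for sampled forcing (Section~\ref{sec:rule}).

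\section{Setting, Notation, and Objectives}\label{sec:setting}

The pool is a set $X$ of $N$ distinct embedded points with metric $\rho$. We consider two classes, so a head is described by one signed margin $f:X\to\R$. A nonempty set $S\subseteq X$ carries labels $y_s\in\{\pm1\}$ and center margins $m_s\ge0$. Put $v_s=y_sm_s$. We assume $|v_s-v_{s'}|<L\rho(s,s')$ for distinct $s,s'\in S$.

\subsection{The Version Polytope}

\begin{definition}[Random consistent head]\label{def:polytope}
The version polytope is
\[
P=\bigl\{f\in\R^X:\ f|_S=v,\ \ |f_x-f_y|\le L\rho(x,y)\ \text{ for all }x,y\in X\bigr\}.
\]
It is a convex body in $\R^{X\setminus S}$. A random consistent head is a uniform sample from $P$.
\end{definition}

Such samples can be generated to any prescribed accuracy in polynomial time~\cite{lovasz}. A label is \emph{forced} at $u$ if $f_u$ has the same strict sign for all $f\in P$. By McShane's extension formula, the smallest value of $f_u$ is $\max_s(v_s-L\rho(u,s))$, and symmetrically for the largest. Hence $u$ is forced exactly when $\rho(u,s)<m_s/L$ for some $s\in S$.

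\begin{remark}[Equality at the centers]
In~\cite{source} the center margins are lower bounds. We sample from the face on which they are attained. The balls above are certified by the envelopes of~\cite{source}, so both conventions force the same points.
\end{remark}

\subsection{Sampled Forcing}

\begin{definition}[Sampled forcing rule]\label{def:rule}
Fix $M\ge2$ and $\kappa\ge0$. Independently draw random consistent heads $f^1,\dots,f^M$ and a threshold $\theta$ uniform on $[-\kappa,\kappa]$. At a forced point, output the forced label. At any other point $u$, output the common strict sign of the numbers $f^j_u-\theta$ if there is one, and abstain otherwise.
\end{definition}

The threshold breaks ties in regions where the mean margin is nearly zero. Coverage is the fraction of the pool that receives a label, and selective risk is the error rate on that fraction.

\section{A Path Bound for Arbitrary Pools}\label{sec:path}

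Along a path from a labeled point, the envelopes accumulate the lengths of the steps. We first show that random heads accumulate at most their squares.

\begin{definition}[Squared-step distance]
Let $D(u)$ be the minimum of $\sum_i\rho(x_{i-1},x_i)^2$ over sequences of pool points from $S$ to $u$.
\end{definition}

We use the Holley--Preston inequality in the form of~\cite{karlin}. If probability densities $p,q$ on $\R^k$ satisfy $p(g\vee g')\,q(g\wedge g')\ge p(g)\,q(g')$ for all $g,g'$, then $p$ stochastically dominates $q$.

\begin{theorem}[Path bound]\label{thm:path}
For every pool, every label set, every $u\in X$ and every $\lambda\in\R$,
\[
\E\exp\bigl(\lambda(f_u-\E f_u)\bigr)\ \le\ \exp\bigl(\lambda^2L^2D(u)/2\bigr).
\]
\end{theorem}
\begin{proof}
Let $x,y$ be distinct unlabeled points. Given $f_x=t$, the function $g=f-t$ is uniform on the set $P_t$ of $L$-Lipschitz functions with $g_x=0$ and $g|_S=v-t$. If $t<t'$, $g\in P_t$ and $g'\in P_{t'}$, then $g\vee g'\in P_t$ and $g\wedge g'\in P_{t'}$. So the conditional law of $f_y-f_x$ is stochastically decreasing in $t$.

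The functions $e^{\lambda t}$ and $\E[e^{\lambda(f_y-f_x)}\mid f_x=t]$ are therefore monotone in opposite directions. Chebyshev's association inequality and Hoeffding's lemma give
\[
\E e^{\lambda f_y}\le\E e^{\lambda f_x}\,\E e^{\lambda(f_y-f_x)}
\le\E e^{\lambda f_x}\,e^{\lambda\E(f_y-f_x)+\lambda^2L^2\rho(x,y)^2/2}.
\]
This also holds for $x\in S$, where $f_x$ is constant. Iterate along an optimal path, which meets $S$ only at its start. \qed
\end{proof}

\section{Two-Sided Fluctuation Bounds via Effective Resistance}\label{sec:sharp}

Theorem~\ref{thm:path} uses a single path. In this section we show that parallel paths combine as they do in an electrical network.

\subsection{Net Pools and Resistance}

\begin{assumption}[Net pool]\label{ass:net}
Fix $d\ge2$, a norm on $\R^d$ and $R\ge1$. The pool lies in an axis-parallel cube $Q\subset\R^d$, and $\rho(x,y)=\norm{x-y}$. Distinct pool points are at least $h$ apart, and each point of $Q$ is within $Rh$ of the pool.
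\end{assumption}

\begin{assumption}[Label pattern]\label{ass:labels}
Either $|S|=1$ (the \emph{single case}), or all $v_s$ are equal and the Hausdorff distance between $S$ and $\partial Q$ is at most $Rh$ (the \emph{boundary case}).
\end{assumption}

\begin{definition}[Energy and resistance]
A pair of pool points is \emph{short} if its distance is at most $3Rh$. For $\tau\in\R^X$ and $\alpha\in\R^{X\setminus S}$, put
\[
\En(\tau)=\sum_{\{x,y\}\text{ short}}(\tau_x-\tau_y)^2,\qquad
G(\alpha)=\max\bigl\{\langle\alpha,\tau\rangle^2:\tau|_S=0,\ \En(\tau)\le1\bigr\}.
\]
\end{definition}

When $\alpha$ is the indicator of $u$, $G(\alpha)$ is the effective resistance between $u$ and $S$.

Both assumptions hold throughout this section. Constants $c,C>0$ depend only on $d$, the norm and $R$. By scaling and translation we take $L=h=1$ and $v=0$, so that $f$ and $-f$ have the same law.

We use two elementary facts. A ball of radius $t$ contains at most $C(1+t)^d$ pool points. Also, any $x,y\in X$ are joined by a chain of at most $2\norm{x-y}$ short pairs that stays within $R$ of the segment $[x,y]$. To obtain it, mark the segment at spacing at most $R$ and take nearest pool points.

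\subsection{Nearly Tight Constraints Are Rare}

\begin{lemma}[One increment]\label{lem:one}
If $t\ge\max(\norm{a-b},1)$ and $0<\varepsilon\le\frac12$, then
$\PP(f_b-f_a\ge t-\varepsilon)\le\sqrt\varepsilon\,e^{-ct}$.
\end{lemma}
\begin{proof}
The increment is either identically zero or has a symmetric log-concave density on $[-t,t]$. So the probability is at most $\varepsilon$.

For a second bound, merge $S$ into one point. Modulo additive constants, $f$ is a uniform Lipschitz function on the quotient metric space, so we may anchor it at $a$ instead. Theorem~\ref{thm:path}, applied to a chain of short pairs, shows that $f_b-f_a$ is centered and sub-Gaussian with variance proxy $18R^2t$. The probability is thus at most $e^{-t/(144R^2)}$. Take the geometric mean of the two bounds. \qed
\end{proof}

\begin{lemma}[Many increments]\label{lem:density}
Suppose $k$ pairs form a forest in which each tree contains at most one labeled point. Then the $k$ increments of $f$ along these pairs have joint density at most $C_1^k$, for a constant $C_1$.
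\end{lemma}
\begin{proof}
For $x\notin S$, the law of $f_x$ given all other values is uniform on an interval of length
\[
I_x=\min_{a,b\ne x}\bigl(\norm{a-x}+\norm{b-x}+f_a-f_b\bigr).
\]
Lemma~\ref{lem:one} and a union bound give $\PP(I_x\le\varepsilon)\le C\sqrt\varepsilon$. Hence $\E\log I_x\ge-C$.

Root each tree, using its labeled point if it has one, and let $T$ be the set of the $k$ non-root points. Given the values outside $T$, the increment vector $Y$ is a volume-preserving affine function of $f|_T$. Conditioning reduces differential entropy $H$, so
\[
H(Y)\ge H\bigl(f|_T\bigm| f|_{X\setminus T}\bigr)\ge\sum_{x\in T}\E\log I_x\ge-Ck .
\]
The density $p$ of $Y$ is log-concave. Every log-concave density on $\R^k$ satisfies $\log\sup p\le k-H(p)$~\cite{bobkov}, which proves the claim. \qed
\end{proof}

We now introduce a large scale $r\ge100R$ and a tolerance $\varepsilon\le\frac12$. Choose $C_0$ so that $\ell_\infty$-distance at least $C_0r$ implies $\norm{\cdot}$-distance at least $10r$. Partition $Q$ into $n^d$ equal cells with side in $[C_0r,2C_0r]$. We assume $n\ge3$ and treat smaller cubes below. Cells are \emph{adjacent} if their closures meet. Points in non-adjacent cells are thus at least $10r$ apart.

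\begin{definition}[Steep points and bad cells]
The \emph{slack} of a pair is $\norm{x-y}-|f_x-f_y|$. A point $x$ is \emph{steep} if some pair $\{x,z\}$ with $\norm{x-z}\ge r$ has slack less than $7R$. A cell is \emph{rough} if it contains a steep point or an endpoint of a pair with slack at most $\varepsilon$. It is \emph{bad} if it equals or is adjacent to a rough cell.
\end{definition}

\begin{lemma}[Bad cells are rare]\label{lem:peierls}
For each $\delta>0$ there are $r$ and $\varepsilon_0$, depending only on $\delta,d,R$ and the norm, such that for $\varepsilon\le\varepsilon_0$ any $k$ given cells are all bad with probability at most $\delta^k$.
\end{lemma}
\begin{proof}
Suppose $x$ is steep because of $z$. Let $z'$ be a pool point within $R$ of the point of $[x,z]$ at distance $r$ from $x$. Passing through $z'$ lengthens the segment by at most $2R$. So, for a sign $\sigma$,
\[
\sigma(f_{z'}-f_x)>\norm{z'-x}-9R,\qquad r-R\le\norm{z'-x}\le r+R .
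\]
Mark $[x,z']$ at spacing $15R$ and assign to each mark a pool point within $R$. The offsets from marks to pool points lie in a ball that is covered by $Cq^d$ sets of diameter $1/q$. Take $r=C'q^{d+1}$ with $C'$ large. Then some $q+1$ offsets lie in one of these sets. Let $x_0,\dots,x_q$ be the corresponding pool points in order. They depend only on $(x,z')$.

The chain $x,x_0,\dots,x_q,z'$ has length at most $\norm{z'-x}+2R+1$. Therefore
\begin{equation}\label{eq:witness}
\sum_{i=1}^q\Bigl(\norm{x_i-x_{i-1}}-\sigma(f_{x_i}-f_{x_{i-1}})\Bigr)\le12R .
\end{equation}
All summands are nonnegative, so the $q$ increments lie in a simplex of volume $(12R)^q/q!$. The $x_i$ are at least $13R$ apart, so \eqref{eq:witness} allows at most one of them to be labeled.

A rough cell thus has a \emph{witness}: either a chain satisfying~\eqref{eq:witness}, or a pair of length less than $r$ and slack at most $\varepsilon$. Such a pair also has at most one labeled point. Each cell has at most $Cr^{2d}$ possible witnesses, all lying in that cell and the adjacent ones.

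Cells at mutual $\ell_\infty$ grid distance at least $3$ have disjoint witnesses. By Lemma~\ref{lem:density}, any $j$ such cells are all rough with probability at most $\delta_0^j$, where
\[
\delta_0=Cr^{2d}\Bigl(\frac{(12RC_1)^q}{q!}+2C_1\varepsilon\Bigr).
\]
This is arbitrarily small if we choose $q$ large and then $\varepsilon_0$ small.

Among any $k$ cells, at least $k/9^d$ have mutual grid distance at least $5$. If they are bad, each has a rough cell among at most $3^d$ candidates. The required probability is thus at most $(3^d\delta_0)^{k/9^d}$. \qed
\end{proof}

At most $(e3^d)^k$ connected sets of $k$ cells contain a given cell. We fix $\delta$ by $e3^d\sqrt\delta=\frac12$, and fix $r$ and $\varepsilon_0$ accordingly. They are now constants.

If $Q$ has side less than $3C_0r$, then $N\le C$. In that case $P$ lies between two cubes of constant size, and both $\Var\langle\alpha,f\rangle$ and $G(\alpha)$ are comparable to $\sum_x\alpha_x^2$. So \eqref{eq:main} holds, and we may keep the assumption $n\ge3$.

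\subsection{A Vector Field Tangent to the Constraints}

Fix $\alpha$ and write $F=\langle\alpha,f\rangle$. In the boundary case, the \emph{movable} points are those of $X\setminus S$.

In the single case $S=\{s\}$, all points are movable. Here we write $F=\sum_x\alpha_x(f_x-f_s)$ and represent $P$ in the hyperplane $\sum_xf_x=0$. Functions on $P$ are extended to be invariant under adding a constant to $f$.

In both cases $\partial_x$ is the derivative in $f_x$, the gradient $\nabla$ ranges over movable points, and $|\cdot|$ is the Euclidean or Frobenius norm.

We use the standard regularity theorem for convex domains~\cite[Sections~3.1--3.2]{grisvard}. On a bounded convex domain, the Neumann problem $-\Delta\psi=g$ with mean-zero $g\in L^2$ has a solution in the Sobolev space $H^2$, and $\int|\nabla^2\psi|^2\le\int g^2$. The constant is $1$ in every dimension.

\begin{lemma}[Tangent field]\label{lem:field}
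There are functions $\xi_x\in H^1(P)$, $x\in X$, vanishing for immovable $x$, with the following properties. Write $e_x=\E|\nabla\xi_x|^2$.
\begin{enumerate}
\item[(a)] On a facet of $P$ defined by the pair $\{x,y\}$, the traces of $\xi_x$ and $\xi_y$ agree.
\item[(b)] $\sum_xe_x\le\Var F$.
\item[(c)] $(\Var F)^2\le G(\alpha)\,\En(\E\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Solve the Neumann problem $-\Delta\psi=F$ on $P$ and put $\xi=\nabla\psi$. Then (a) is the boundary condition and (b) is the regularity estimate. Integration by parts gives $\Var F=\E\langle\nabla F,\xi\rangle=\langle\alpha,\tau\rangle$, where $\tau_x=\E\xi_x-\E\xi_s$ for any $s\in S$. Since $\tau|_S=0$, (c) follows from the definition of $G$. \qed
\end{proof}

It therefore suffices to prove $\En(\E\xi)\le C\sum_xe_x$. We do this by two local inequalities.

For a set $U\ne X$ of movable points, let $\omega$ denote the values of $f$ outside $U$, up to a common constant in the single case. Given $\omega$, the vector $f|_U$ is uniform on a convex polytope $P_\omega$. Write $\E_\omega$ for this conditional expectation. By Fubini's theorem and smooth approximation, for almost every $\omega$ the $\xi_x$ restrict to $H^1(P_\omega)$ and satisfy (a) on the facets of $P_\omega$.

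The first inequality applies away from steep points.

\begin{lemma}[Flat regions]\label{lem:flat}
Let $\{x,y\}$ be short, and let $A_x$ be the event that no point within $9R$ of $x$ is steep. Then
\[
\E\bigl[(\xi_x-\xi_y)^2\mathbf 1_{A_x}\bigr]\le C\sum_{\norm{z-x}\le9R}e_z .
\]
\end{lemma}
\begin{proof}
Form the complete graph on the movable points with lengths $\ell(a,b)=\norm{a-b}$. In the boundary case, add one vertex $*$ representing $S$, with $\ell(a,*)=\dist(a,S)$ and $f_*=\xi_*=0$. The polytope is then defined by $|f_a-f_b|\le\ell(a,b)$ on all edges, and all lengths are at least $1$. We may assume that $x$ or $y$ is movable.

\smallskip\noindent\emph{Step 1: reduction to essential edges.}
Call an edge \emph{essential} if every other path between its ends is longer by at least $\frac12$. Replace a non-essential edge by a path violating this condition. The sum of $\ell-\frac12$ over the edges does not increase, and each edge contributes at least $\frac12$ to it. Repeated replacement therefore terminates.

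After erasing loops, we obtain a path from $x$ to $y$ of essential edges, each of length at most $3R$, with total length at most $6R$. It visits $*$ at most once, so its movable vertices are within $9R$ of $x$. It suffices to bound $\E[(\xi_a-\xi_b)^2\mathbf 1_{A_x}]$ for one edge $\{a,b\}$ of this path. Take $a\ne*$ and write $\ell=\ell(a,b)$.

\smallskip\noindent\emph{Step 2: a point beyond the facet.}
Let $U$ consist of the movable points at distance less than $r$ from a movable end of the edge. Fix $\omega$ such that some $f^\circ\in P_\omega$ satisfies $A_x$. We construct $f^*$, equal to $\omega$ outside $U$, which satisfies the constraints of all other edges and has $f^*_a-f^*_b=\ell+\frac12$.

If $b=*$, set $f_a^*=\ell+\frac12$. Otherwise raise $f^\circ_a$ and lower $f^\circ_b$ until their difference is $\ell+\frac12$. In the boundary case this can be done within the constraints to $*$, because essentiality gives $\ell(a,*)+\ell(*,b)\ge\ell+\frac12$. Each value moves by at most $2\ell+\frac12\le7R$. The moved points are not steep, so their constraints to movable points outside $U$ still hold.

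Now lengthen the edge $\{a,b\}$ by $\frac12$. A path between two assigned vertices whose interior lies in $U\setminus\{a,b\}$ is at least as long as the direct edge. This follows from the triangle inequality, or from essentiality if its ends are $a,b$. The assigned values are therefore $1$-Lipschitz in the new path metric, and McShane's formula extends them to the required $f^*$.

\smallskip\noindent\emph{Step 3: integration along segments.}
For $f$ in the interior of $P_\omega$, the segment $(1-t)f+tf^*$ leaves $P_\omega$ through the facet $f_a-f_b=\ell$. It does so at a time
\[
t(f)\le t_0:=\frac{6R}{6R+1/2}.
\]
On this facet $g=\xi_a-\xi_b$ vanishes. Since $|U|\le C$ and $|f-f^*|\le C$, for almost every $f$ we have
\[
g(f)^2\le C\int_0^{t(f)}\bigl|\nabla g\bigl((1-t)f+tf^*\bigr)\bigr|^2\,dt .
\]
The map $f\mapsto(1-t)f+tf^*$ has Jacobian at least $(1-t_0)^{|U|}\ge c$. Thus $\E_\omega g^2\le C\,\E_\omega|\nabla g|^2$. Integrate over the admissible $\omega$. \qed
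\end{proof}

Near steep points a prescribed facet may be out of reach. There we use an approximate maximum principle, which requires no room inside the region.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $U$ be a set of movable points and let $B\subseteq X\setminus U$ be nonempty. For $a\in U$, let $u_a$ be the distance from $\xi_a$ to the interval $[\min_B\xi,\max_B\xi]$. Suppose $\omega$ is such that every pair between $U$ and $X\setminus(U\cup B)$ has positive slack throughout $P_\omega$. Then, for almost every such $\omega$,
\[
\sum_{a\in U}\E_\omega u_a^2\ \le\ 8\,|U|^2\diam(U\cup B)^2\sum_{z\in U\cup B}\E_\omega|\nabla\xi_z|^2 .
\]
\end{lemma}
\begin{proof}
Fix $b_0\in B$ and put $\varphi(f)=\sum_{a\in U}(f_a-f_{b_0})$. Then $\partial_a\varphi=1$ for $a\in U$, and $|\varphi|\le|U|\diam(U\cup B)$.

The vector field $(\varphi u_a^2)_{a\in U}$ is tangent to every facet of $P_\omega$. Indeed, on a facet defined by $a,a'\in U$ we have $u_a=u_{a'}$. On a facet defined by $a\in U$ and $b\in B$ we have $u_a=0$. The divergence theorem gives
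\[
\sum_a\E_\omega u_a^2=-2\,\E_\omega\Bigl[\varphi\sum_au_a\,\partial_au_a\Bigr].
\]
By Cauchy--Schwarz, the left side is at most $4\sup\varphi^2\sum_a\E_\omega(\partial_au_a)^2$. Finally, $|\partial_au_a|\le|\partial_a\xi_a|+\max_{b\in B}|\partial_a\xi_b|$ almost everywhere. \qed
\end{proof}

\subsection{The Covariance Bounds}

We enclose each cluster of bad cells in a connected layer of good ones, using the following case of Tim\'ar's lemma~\cite{timar}. Suppose triangles generate the cycle space of a connected graph, $W$ is a connected vertex set, and $O$ is a component of its complement. Then the vertices of $O$ adjacent to $W$ form a connected set.

This applies to the cell graph. Triangles reduce diagonal steps to axis-parallel steps, and each unit square is a sum of two triangles. Below, $\osc_B$ denotes the maximum minus the minimum over $B$.

\begin{theorem}[Upper bound]\label{thm:upper}
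Under Assumptions~\ref{ass:net} and~\ref{ass:labels}, every $\alpha$ satisfies $\Var\langle\alpha,f\rangle\le CL^2h^2G(\alpha)$.
\end{theorem}
\begin{proof}
Take $\varepsilon=\varepsilon_0$ and fix a short pair $\{x,y\}$. Add the cells of $x$ and $y$ to the bad cells, and let $\mathcal W$ be the component containing them. For a fixed set $W$ of $k$ cells, Lemma~\ref{lem:peierls} gives $\PP(\mathcal W=W)\le\delta^{k-2}$. We claim that
\begin{equation}\label{eq:cluster}
\E\bigl[(\xi_x-\xi_y)^2\mathbf 1_{\mathcal W=W}\bigr]\le Ck^{2d+2}\sum_{\norm{z-x}\le Ck}e_z .
\end{equation}

\smallskip\noindent\emph{Case 1: $k\ge n$.}
The whole pool has diameter at most $Ck$. Take $B=S$ and $U=X\setminus S$. Since $\osc_B\xi=0$, Lemma~\ref{lem:max} gives~\eqref{eq:cluster}.

\smallskip\noindent\emph{Case 2: $k<n$.}
Every side of the bounding box of $W$ has fewer than $n$ cells. As $d\ge2$, the cells outside this box form a connected set. Let $O$ be the component of the complement of $W$ containing them. Call the complement of $O$ the \emph{hole}, and the cells of $O$ adjacent to $W$ the \emph{layer}.

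The layer is connected and has at most $Ck$ cells. It contains every cell of $O$ adjacent to the hole. On the event $\mathcal W=W$, none of its cells is bad.

Let $U$ be the set of movable points in the hole. Let $B$ consist of all pool points in the layer and all immovable points in the hole. Then $|U|\le Ck^d$ and $\diam(U\cup B)\le Ck$. With $u_a$ as in Lemma~\ref{lem:max},
\begin{equation}\label{eq:split}
|\xi_x-\xi_y|\le\osc_B\xi+2\Bigl(\sum_{a\in U}u_a^2\Bigr)^{1/2}.
\end{equation}

We first bound the oscillation. In the boundary case, labeled points lie only in cells touching $\partial Q$, and each such cell contains one. These cells form a connected set that meets $O$. So if the hole contains an immovable point, the layer does too. In either case, $\osc_B\xi$ equals the oscillation over the layer.

Any two pool points of the layer are joined by a chain of short pairs within $R$ of the layer. There are at most $Ck$ such pairs in total. On $\mathcal W=W$, no steep point lies within $10R$ of the layer. Cauchy--Schwarz and Lemma~\ref{lem:flat} give
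\[
\E\bigl[(\osc_B\xi)^2\mathbf 1_{\mathcal W=W}\bigr]\le Ck\sum_{\norm{z-x}\le Ck}e_z .
\]

Next we check the hypothesis of Lemma~\ref{lem:max} for each $\omega$ compatible with $\mathcal W=W$. Let $a\in U$ and $b\notin U\cup B$. Then $b$ is at least $10r$ from the hole. Choose a point of $[a,b]$ at distance $2R$ from the hole, and a pool point $z$ within $R$ of it.

The point $z$ lies in the layer, so it is not steep, and $\norm{z-b}\ge r$. The difference $f_z-f_b$ is determined by $\omega$. Hence, throughout $P_\omega$,
\[
|f_a-f_b|\le\norm{a-z}+\norm{z-b}-7R\le\norm{a-b}-5R .
\]
Lemma~\ref{lem:max} now bounds the second term of~\eqref{eq:split}, which proves~\eqref{eq:cluster}.

\smallskip\noindent\emph{Summation.}
Apply Cauchy--Schwarz on each event $\mathcal W=W$ and sum over $W$. By the choice of $\delta$,
\[
\E|\xi_x-\xi_y|\le C\sum_{k\ge1}2^{-k}k^{d+1}\Bigl(\sum_{\norm{z-x}\le Ck}e_z\Bigr)^{1/2}.
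\]
For fixed $k$, each $z$ occurs for at most $Ck^d$ short pairs. Minkowski's inequality over the pairs and Lemma~\ref{lem:field}(b) give
\[
\En(\E\xi)\le C\sum_ze_z\le C\Var F .
\]
Lemma~\ref{lem:field}(c) completes the proof. \qed
\end{proof}

For the reverse inequality we construct a tangent field explicitly.

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumptions~\ref{ass:net} and~\ref{ass:labels}, every $\alpha$ satisfies $\Var\langle\alpha,f\rangle\ge cL^2h^2G(\alpha)$.
\end{theorem}
\begin{proof}
In both cases we now view $P$ in $\R^{X\setminus S}$. Choose $\tau$ with $\tau|_S=0$, $\En(\tau)\le1$ and $\langle\alpha,\tau\rangle=\sqrt{G(\alpha)}$.

Let $Z_x^t$ be the component of $x$ in the graph of pairs with slack at most $t$. Let $\tau_x^t$ be zero if $Z_x^t$ meets $S$, and the average of $\tau$ over $Z_x^t$ otherwise. For $\varepsilon\le\varepsilon_0$, define
\[
\zeta_x(f)=\frac1\varepsilon\int_0^\varepsilon\tau_x^t\,dt,\qquad Z_x=Z_x^\varepsilon .
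\]
Then $\zeta|_S=0$ and $|\zeta_x-\tau_x|\le\osc_{Z_x}\tau$.

Changing one coordinate of $f$ by $\beta$ changes each slack by at most $|\beta|$. It therefore alters $Z_x^t$ only for $t$ within $|\beta|$ of a jump of $t\mapsto Z_x^t$. So $\zeta$ is Lipschitz on $P$, and almost everywhere
\begin{equation}\label{eq:derivative}
|\partial_z\zeta_x|\le2\varepsilon^{-1}|Z_x|\,(\osc_{Z_x}\tau)\,\mathbf 1_{z\in Z_x}.
\end{equation}

\smallskip\noindent\emph{Step 1: the components are small.}
Consider a pair with slack at most $\varepsilon$. If its length is less than $10r$, its ends lie in equal or adjacent bad cells. Otherwise every pool point within $R$ of its segment is steep, so all cells along the segment are bad. Thus a nontrivial $Z_x$ lies in one connected set of bad cells.

Lemma~\ref{lem:peierls} now gives $\PP(\diam Z_x>j)\le Ce^{-cj}$, and Lemma~\ref{lem:one} gives $\PP(\diam Z_x>0)\le C\sqrt\varepsilon$. If $\diam Z_x\le j$, then $(\osc_{Z_x}\tau)^2$ is at most $Cj$ times the energy of $\tau$ within distance $Cj$ of $x$. Summing over $x$,
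\[
\sum_x\E\bigl[|Z_x|^3(\osc_{Z_x}\tau)^2\bigr]
\le C\sum_{j\ge1}j^{4d+1}\min\{\sqrt\varepsilon,e^{-cj}\}\le C\varepsilon^{1/4}.
\]
The graph of short pairs has bounded degree, so $\En(\E\zeta-\tau)\le C\varepsilon^{1/4}$. Fix a constant $\varepsilon$ making this at most $\frac14$. The definition of $G$ and~\eqref{eq:derivative} give
\begin{equation}\label{eq:test}
\langle\alpha,\E\zeta\rangle\ge\tfrac12\sqrt{G(\alpha)},\qquad\E|\nabla\zeta|^2\le C .
\end{equation}

\smallskip\noindent\emph{Step 2: change of variables.}
For any pair, $|\zeta_a-\zeta_b|$ is at most $2\varepsilon^{-1}\max|\tau|$ times its slack. For small $|t|$, the map $f\mapsto f+t\zeta(f)$ is therefore bi-Lipschitz, sends the interior of $P$ into itself, and sends the boundary into itself. By invariance of domain, it maps $P$ onto $P$. Hence, for continuous $\phi$,
\[
\E\bigl[\phi(f+t\zeta)\det(I+t\nabla\zeta)\bigr]=\E\phi(f).
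\]
For $\phi=1$, the coefficient of $t^2$ gives
\[
\E(\dv\zeta)^2=\E\operatorname{tr}\bigl((\nabla\zeta)^2\bigr)\le\E|\nabla\zeta|^2 .
\]
For $\phi=F$, the coefficient of $t$ gives $\langle\alpha,\E\zeta\rangle=-\E[F\dv\zeta]$. Cauchy--Schwarz and~\eqref{eq:test} yield $G(\alpha)\le C\Var F$. \qed
\end{proof}

\begin{corollary}[Pointwise fluctuations]\label{cor:point}
Under Assumptions~\ref{ass:net} and~\ref{ass:labels}, every $u\notin S$ satisfies
\[
\Var f_u=
\begin{cases}
\Theta\bigl(L^2h^2\log(1+\dist(u,S)/h)\bigr),&d=2,\\
\Theta(L^2h^2),&d\ge3.
\end{cases}
\]
In particular, this holds for the hammock model on $\{0,\dots,n\}^d$ with zero boundary values.
\end{corollary}
\begin{proof}
The graph of short pairs has bounded degree and is uniformly roughly isometric to a box in $\mathbb Z^d$. Its effective resistances are therefore comparable to those of the box, which have the stated orders~\cite[Chapter~2]{lyons}. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.

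For the hammock model, take the $\ell_1$ norm, $L=h=1$ and $R=d/2$. On the grid, the nearest-neighbor constraints imply all the others. \qed
\end{proof}

\section{Properties of the Sampled Forcing Rule}\label{sec:rule}

We return to Definition~\ref{def:rule}. The first guarantee needs neither assumption of Section~\ref{sec:sharp}.

\begin{theorem}[Coverage]\label{thm:coverage}
For every pool, every label set and every $\kappa>0$, the expected coverage of sampled forcing is at least
\[
1-\frac{L\sqrt{2\log M}}{\kappa}\cdot\frac1N\sum_{u\in X}\sqrt{D(u)} .
\]
On a net pool with arbitrary labels, it is at least $1-CL\sqrt{h\diam(Q)\log M}/\kappa$.
\end{theorem}
\begin{proof}
The rule abstains at $u$ only if $\theta$ lies between $\min_jf_u^j$ and $\max_jf_u^j$. By Theorem~\ref{thm:path}, this interval has expected length at most $2L\sqrt{2D(u)\log M}$. The density of $\theta$ is at most $1/(2\kappa)$. On a net pool, a chain of short pairs gives $D(u)\le18R^2h\diam Q$. \qed
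\end{proof}

With the labels and $M,\kappa$ fixed, coverage thus tends to one as $h\to0$, while the forced region remains the same union of balls. Under a cluster assumption, the sharp bound also gives correctness, at nearly the smallest possible margin.

\begin{theorem}[Correctness from one label per cluster]\label{thm:correct}
Let a Euclidean pool be a union of clusters at mutual distance at least $3\gamma/L$, where $\gamma>0$. Suppose each cluster has a single true class and satisfies Assumption~\ref{ass:net} within an affine subspace of dimension $d\ge3$. Suppose each cluster has exactly one labeled point, correctly labeled with margin $\gamma$.

If $\kappa\le\gamma/2$, sampled forcing has coverage $1$ and selective risk $0$ with probability at least
\[
1-eMN\exp\bigl(-c\gamma/(Lh)\bigr).
\]
\end{theorem}
\begin{proof}
First sample a consistent head on each cluster independently. Let $A$ be the event that every value differs by less than $\gamma/2$ from the labeled value in its cluster. That labeled value is the mean, by symmetry.

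A centered log-concave variable of variance $\sigma^2$ satisfies $\PP(|Y|\ge t\sigma)\le e^{1-t}$~\cite{lovasz}. Corollary~\ref{cor:point} therefore gives $\PP(A)\ge1-eN\exp(-c\gamma/(Lh))$.

A random consistent head on the whole pool has this product law conditioned on the constraints between clusters. On $A$, any two values differ by at most $3\gamma$, so these constraints hold. Conditioning on them can thus only increase the probability of $A$.

If all $M$ heads satisfy $A$, every $f_u^j-\theta$ has the correct sign. Forced labels are also correct, since a ball of radius $\gamma/L$ around a labeled point meets no other cluster. A union bound finishes the proof. \qed
\end{proof}

\begin{remark}[Comparison with exact forcing]
Let $M\le N$. Theorem~\ref{thm:correct} gives failure probability at most $1/N$ already at $\gamma=CLh\log N$. At this margin one label forces only $O(\log^dN)$ points. Exact forcing of the same pool therefore needs $\Omega(N/\log^dN)$ labels.
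\end{remark}

\begin{remark}[The margin is optimal up to a logarithm]
Take one cluster and $\gamma\le cLh$ with $c$ small. A log-concave density of variance $\sigma^2$ is at most $1/\sigma$~\cite{lovasz}. By symmetry and Corollary~\ref{cor:point}, a random head then has the wrong sign at any given unlabeled point with probability at least $\frac14$.
\end{remark}

\section{Conclusion}

On evenly spread pools anchored at a point or along the boundary, a uniformly random Lipschitz-consistent head has the covariance of a Gaussian field on the neighborhood graph, up to constants. This proves localization of the hammock model for $d\ge3$. It also shows that sampled forcing gains from unlabeled points, which have no effect on the region certified by exact forcing.

The results have three limits. Sampled agreement is a probabilistic statement, and correctness needs an additional assumption such as the one in Theorem~\ref{thm:correct}. We treat one signed margin, and do not analyze joint sampling of multiclass heads. Finally, for label patterns outside Assumption~\ref{ass:labels} we prove only the path bound. Labels with different values can create nearly frozen regions, and we leave their sharp fluctuations open.

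\section*{Generative AI use disclosure}
This manuscript, including its proofs, was written by an AI system. It has not been independently refereed.

\begin{thebibliography}{99}

\bibitem{bhm}
Benjamini, I., H\"aggstr\"om, O., Mossel, E.: On Random Graph Homomorphisms into $\mathbb Z$. J. Combin. Theory Ser. B \textbf{78}, 86--114 (2000)

\bibitem{bernard}
Bernard, E.P., Krauth, W., Wilson, D.B.: Event-Chain Monte Carlo Algorithms for Hard-Sphere Systems. Phys. Rev. E \textbf{80}, 056704 (2009)

\bibitem{bobkov}
Bobkov, S., Madiman, M.: The Entropy per Coordinate of a Random Vector Is Highly Constrained under Convexity Conditions. IEEE Trans. Inf. Theory \textbf{57}, 4940--4954 (2011)

\bibitem{bll}
Brascamp, H.J., Lieb, E.H., Lebowitz, J.L.: The Statistical Mechanics of Anharmonic Lattices. Bull. Int. Statist. Inst. \textbf{46}, 393--404 (1975)

\bibitem{cohen}
Cohen-Alloro, O., Peled, R.: Rarity of Extremal Edges in Random Surfaces and Other Theoretical Applications of Cluster Algorithms. Ann. Appl. Probab. \textbf{30} (2020)

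\bibitem{dario}
Dario, P.: Upper Bounds on the Fluctuations for a Class of Degenerate Convex $\nabla\phi$-Interface Models. ALEA \textbf{21} (2024)

\bibitem{elyaniv}
El-Yaniv, R., Wiener, Y.: On the Foundations of Noise-Free Selective Classification. J. Mach. Learn. Res. \textbf{11}, 1605--1641 (2010)

\bibitem{grisvard}
Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman (1985)

\bibitem{helffer}
Helffer, B., Sj\"ostrand, J.: On the Correlation for Kac-like Models in the Convex Case. J. Stat. Phys. \textbf{74}, 349--409 (1994)

\bibitem{jiang}
Jiang, Y.: Answer or Abstain: The Sample Cost of a Confidence Threshold. arXiv:2611.40653 (2026)

\bibitem{karlin}
Karlin, S., Rinott, Y.: Classes of Orderings of Measures and Related Correlation Inequalities I. J. Multivariate Anal. \textbf{10}, 467--498 (1980)

\bibitem{source}
Khosravani, M.: Selective Prediction from Agreement: A Lipschitz-Consistent Version Space Approach. arXiv:2605.02611 (2026)

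\bibitem{kyng}
Kyng, R., Rao, A., Sachdeva, S., Spielman, D.A.: Algorithms for Lipschitz Learning on Graphs. In: Conference on Learning Theory (2015)

\bibitem{lovasz}
Lov\'asz, L., Vempala, S.: The Geometry of Logconcave Functions and Sampling Algorithms. Random Struct. Algorithms \textbf{30}, 307--358 (2007)

\bibitem{lyons}
Lyons, R., Peres, Y.: Probability on Trees and Networks. Cambridge University Press (2016)

\bibitem{magazinov}
Magazinov, A., Peled, R.: Concentration Inequalities for Log-Concave Distributions with Applications to Random Surface Fluctuations. Ann. Probab. \textbf{50} (2022)

\bibitem{milos}
Mi{\l}o\'s, P., Peled, R.: Delocalization of Two-Dimensional Random Surfaces with Hard-Core Constraints. Commun. Math. Phys. \textbf{340}, 1--46 (2015)

\bibitem{peled}
Peled, R.: High-Dimensional Lipschitz Functions Are Typically Flat. Ann. Probab. \textbf{45}, 1351--1447 (2017)

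\bibitem{richthammer}
Richthammer, T.: Translation-Invariance of Two-Dimensional Gibbsian Point Processes. Commun. Math. Phys. \textbf{274}, 81--122 (2007)

\bibitem{sellke}
Sellke, M.: Localization of Random Surfaces with Monotone Potentials and an FKG-Gaussian Correlation Inequality. arXiv preprint (2024)

\bibitem{seung}
Seung, H.S., Opper, M., Sompolinsky, H.: Query by Committee. In: Workshop on Computational Learning Theory, pp.~287--294 (1992)

\bibitem{timar}
Tim\'ar, \'A.: Boundary-Connectivity via Graph Theory. Proc. Amer. Math. Soc. \textbf{141}, 475--480 (2013)

\bibitem{zhu}
Zhu, X., Ghahramani, Z., Lafferty, J.: Semi-supervised Learning Using Gaussian Fields and Harmonic Functions. In: International Conference on Machine Learning, pp.~912--919 (2003)

\end{thebibliography}
\end{document}
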